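# Linear finite-difference schemes of nearly first order for Randers distances on Cartesian grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randers distances can be recovered from the logarithm of the solution to a linear equation. Bonnans, Bonnet and Mirebeau used this fact to design a monotone scheme in dimensions 2 and 3, consistent at order 2/3, and proved its convergence without a rate. We construct linear monotone schemes, in every dimension $d\ge2$, which converge faster than this order. On a grid of scale $h$, any order below one is reached with a bounded stencil, and the error $\mathcal O(h\ln(1/h))$ is reached with a stencil of radius $\mathcal O(\ln(1/h))$. These rates hold for $C^{1,1}$ metrics on bounded $C^2$ domains, for the distance from the boundary and for pairs of points whose distance is not affected by the boundary. For Lipschitz metrics and arbitrary pairs, the logarithmic stencil gives the error $\mathcal O(h^{2/3})$. For the Euclidean metric, we prove that our stencil radii are optimal, up to a constant factor, among translation invariant linear monotone schemes. The error estimates carry over to regularized optimal transport.

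## 1 Introduction

A Randers metric adds a small linear form to a Riemannian metric, so that the cost of a path depends on its orientation. The associated distance solves a non-linear eikonal equation. It is also the limit of the rescaled logarithm of the solution to a linear equation, by Varadhan's formula [19] and its extension in [3]. The linear route is attractive because a single matrix factorization serves for all sources. It underlies the heat method [8] and convolutional solvers for optimal transport [17].

In this paper we study how accurate the linear route can be. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^2$ boundary. Let $M:\overline\Omega\to S_d^{++}$ and $\omega:\overline\Omega\to\mathbb R^d$ be Lipschitz, with $|\omega|_{M^{-1}}<1$ on $\overline\Omega$. The metric and the distance are
$$\mathcal F_x(v):=|v|_{M(x)}+\langle\omega(x),v\rangle,\qquad \operatorname{dist}_{\mathcal F}(x,y):=\inf_\gamma\int\mathcal F_{\gamma(t)}(\gamma'(t))\,dt,\tag{1}$$
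where $\gamma$ ranges over the Lipschitz paths from $x$ to $y$ in $\overline\Omega$.

The closest earlier work is by Bonnans, Bonnet and Mirebeau [3]. For $d\in\{2,3\}$, they discretize a second order linear PDE with a relaxation parameter $\varepsilon$ on the grid $\Omega_h:=\Omega\cap h\mathbb Z^d$. They obtain locally uniform convergence to the distance from the boundary, and to the distance between points, as $(\varepsilon,h/\varepsilon,\varepsilon\ln h)\to0$ [3, Theorems 3.18, 4.1, 4.2]. No rate is proved there. The interior consistency error is of order $\varepsilon+(h/\varepsilon)^2$, hence at best $h^{2/3}$, and their scheme is inconsistent when $\varepsilon$ is proportional to $h$.

We set $\theta:=h/\varepsilon$ and consider schemes $L=\mathrm{Id}-W$, where
$$Wu(x):=\sum_{e\in\mathbb Z^d\setminus\{0\}}w_e(x)\,u(x-he),\qquad w_e(x):=\mu_e(x)\exp(-\theta\langle\omega(x),e\rangle),\tag{2}$$
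for $x\in\Omega_h$, and $u$ is extended by zero outside $\Omega_h$. The weights $\mu_e(x)$ are non-negative, so the scheme is monotone. The numerical distance is
$$\mathbf d_h^\varepsilon(x,y):=-\varepsilon\ln G(x,y),\qquad\text{where } G(x,\cdot):=L^{-1}\mathbb 1_{\{x\}}.\tag{3}$$
For each integer $k\ge1$ we construct weights supported on $\mathcal O(k^{d-1})$ offsets of length $\mathcal O(k)$. When $\varepsilon$ and $h/\varepsilon$ are below a fixed threshold, they yield
$$|\mathbf d_h^\varepsilon(x,y)-\operatorname{dist}_{\mathcal F}(x,y)|\le C\big(\varepsilon\ln(1/h)+(Ch/\varepsilon)^{2k}+\varepsilon^{2/3}\big)\tag{4}$$
on all of $\Omega_h\times\Omega_h$. The threshold and the constant $C$ are independent of $k$.

The term $\varepsilon^{2/3}$ is absent if the metric is $C^{1,1}$ and the pair $(x,y)$ is *unobstructed*, meaning that nothing is gained by leaving the domain, see Definition 2.1. In that case a fixed $k$ gives the order $2k/(2k+1)$, up to a logarithm. Choosing $k\approx\ln(1/h)$ and $\varepsilon$ proportional to $h$ gives the error $\mathcal O(h\ln(1/h))$. The cut locus is not excluded from these estimates.

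Conversely, consider the Euclidean metric on a ball, and an accuracy $E$ with $Ch\ln(1/h)\le E\le\sqrt h$. We show that the smallest stencil radius with which a translation invariant linear monotone scheme attains this accuracy is, up to constant factors,
$$R_*(h,E):=\frac{\ln(1/h)}{\ln\big(2+\frac{E}{h\ln(1/h)}\big)}.\tag{5}$$

**Contributions.** We construct positive weights of arbitrary order, with constants uniform in the order (Theorem 3.2). We prove the error estimate (4) and its refinement for unobstructed pairs (Theorem 4.1), and the optimality of the radius (5) in the above class of schemes (Theorem 5.1). We deduce error estimates for distances from the boundary and for regularized optimal transport.

**Outline.** Geometric preliminaries are gathered in §2, and the weights are constructed in §3. The error estimate is proved in §4 and the lower bound in §5. Applications are given in §6.

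**Remark 1.1** (Related work). The usual error bound for non-linear monotone eikonal schemes is $\mathcal O(\sqrt h)$, see [14, 15]. The accuracy of linear methods is improved empirically by gradient normalization in [8, 3], and by extrapolation in $\varepsilon$ in [2]. The matrix decomposition behind the scheme of [3] is extended to dimension four in [4]. For time dependent, uniformly convex Hamilton–Jacobi equations without discretization, vanishing viscosity rates of the form $\varepsilon\ln(1/\varepsilon)$ are due to Chaintron and Daudin [6] and to Cirant and Goffi [7]. As in [6], our logarithm comes from integrating a one-sided second derivative bound of size $1/t$. We know of no earlier linear monotone scheme, with a stencil of bounded or logarithmic radius, proved to converge to the distance with an order above $2/3$.

**Remark 1.2** (Monotonicity and high order). A positive difference formula for an elliptic operator cannot be exact on all quartic polynomials [10, Proposition 17]. This barrier does not apply here, because we only require accuracy on the exponential solutions of the equation with frozen coefficients. The same principle is used to reduce dispersion for the Helmholtz equation [1]. The exponential factor in (2) is of Scharfetter–Gummel type [16].

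**Conventions and notations.** We write $|v|_M:=\langle v,Mv\rangle^{1/2}$ and $s_+:=\max\{s,0\}$, and denote by $b_1,\dots,b_d$ the canonical basis. The letters $c,C$ denote positive constants which may change from line to line. They never depend on $h$, $\varepsilon$, $k$, the consistency parameter $\eta$ introduced below, or the points considered.

## 2 Elements of Randers geometry

The facts in this section are of a classical nature, and we prove them in order to keep track of the constants. We use freely that minimal paths exist and that $\operatorname{dist}_{\mathcal F}$ is equivalent to the Euclidean distance on $\overline\Omega$. The Hamiltonian of the metric is
$$H(x,p):=\tfrac12\big(|p-\omega(x)|^2_{M(x)^{-1}}-1\big).$$

**Definition 2.1.** A *global metric* of bound $\Gamma$ is a Randers metric $\mathcal G$ on $\mathbb R^d$ whose coefficient field $\begin{pmatrix}M&\omega\\ \omega^\top&1\end{pmatrix}$ is $\Gamma$-Lipschitz and has its eigenvalues in $[1/\Gamma,\Gamma]$. Its distance is defined using all paths in $\mathbb R^d$. It is of class $C^{1,1}$ if its coefficients have globally Lipschitz derivatives, and it is an *extension* of $\mathcal F$ if it equals $\mathcal F$ over $\overline\Omega$. Given a $C^{1,1}$ extension $\mathcal G$, a pair $(x,y)\in\overline\Omega\times\overline\Omega$ is *unobstructed* if $\operatorname{dist}_{\mathcal G}(x,y)=\operatorname{dist}_{\mathcal F}(x,y)$.

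The conditions involving $\Gamma$ are convex, hence preserved by mollification. An extension always exists: extend the coefficients to a neighborhood of $\overline\Omega$, and interpolate with the Euclidean ones using a cutoff function. It is $C^{1,1}$ if $M$ and $\omega$ are restrictions of $C^{1,1}$ fields, in which case we say that $\mathcal F$ is $C^{1,1}$. For a constant metric on a convex domain, all pairs are unobstructed for the constant extension.

### 2.1 The domain boundary

Fix $\sigma\in C^2(\mathbb R^d)$, with $|\nabla\sigma|\le1$ and bounded Hessian, which is positive in $\Omega$, negative outside $\overline\Omega$, and equal to the signed distance near $\partial\Omega$. Let $n:=3\nabla\sigma$.

**Lemma 2.2** (Interior balls and grid connectivity). *For sufficiently small $r>0$ and all $x\in\overline\Omega$, the closed ball of center $x+rn(x)$ and radius $r$ lies in $\Omega$.*

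*For sufficiently small $h$, each point of $\overline\Omega$ is within $4\sqrt d\,h$ of $\Omega_h$. Any two points of $\Omega_h$ are joined in $\Omega_h$ by a path with steps $\pm hb_i$, and $C$ steps suffice if their distance is at most $12\sqrt d\,h$.*

*Proof.* The first claim is clear away from $\partial\Omega$. Near $\partial\Omega$ one has $\sigma(x+rn(x)+z)\ge3r-r-Cr^2>0$ for $|z|\le r$. Taking $r=\sqrt d\,h$ gives the second claim.

Let $x,y\in\Omega_h$ with $|x-y|\le12\sqrt d\,h$. A shortest path between them in $h\mathbb Z^d$ stays within $12\sqrt d\,h$ of $x$. If it leaves $\Omega$, then $|\nabla\sigma(x)|=1$. Hence some $b\in\{\pm b_i\}$ obeys $\langle\nabla\sigma,b\rangle\ge1/(2\sqrt d)$ on a ball of fixed radius around $x$. Translate the path by $24d\,hb$, and join its ends to $x$ and $y$ by straight segments. Then $\sigma>0$ along the resulting path. For arbitrary $x,y$, apply this construction repeatedly along a path in $\overline\Omega$. ∎

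**Lemma 2.3** (Exact penalization). *Let $\mathcal G^0$ be an extension of $\mathcal F$, and let $\delta$ denote the Euclidean distance to $\overline\Omega$. Set $\chi_0:=1+N\min\{\delta,\delta_0\}$, with $\delta_0$ small and then $N$ large. Then every minimal path for $\chi_0\mathcal G^0$ with endpoints in $\overline\Omega$ stays in $\overline\Omega$.*

*Proof.* Let $\gamma$ have its endpoints in $\overline\Omega$ and leave this set. If it reaches $\{\delta=\delta_0\}$, then its penalized length is at least $cN\delta_0^2$, so it is not minimal for large $N$.

Otherwise, let $M,\omega$ be the coefficients of $\mathcal G^0$, and let $m$ be a bounded Lipschitz field equal to $M^{-1}\nabla\sigma/|\nabla\sigma|^2_{M^{-1}}$ near $\partial\Omega$. Writing $\delta$ for $\delta\circ\gamma$, define
$$\tilde\gamma:=\gamma+(\delta+C_1\delta^2)\,m(\gamma).$$
By Taylor's formula, $\sigma(\tilde\gamma)\ge0$ if $C_1$ is large and $\delta_0$ is small. Where $\delta>0$ one has $\tilde\gamma'=\gamma'+\delta'm+\mathcal O(\delta|\gamma'|)$. The vector $\gamma'+\delta'm=\gamma'-\langle\nabla\sigma,\gamma'\rangle m$ is an $M$-orthogonal projection of $\gamma'$. Therefore, almost everywhere,
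$$\mathcal F_{\tilde\gamma}(\tilde\gamma')\le\mathcal G^0_\gamma(\gamma')+\delta'\,\langle\omega,m\rangle(\gamma)+C\delta|\gamma'|.$$
Integrating the middle term by parts shows that the length of $\tilde\gamma$ exceeds the $\mathcal G^0$-length of $\gamma$ by at most $C\int\delta|\gamma'|$. The penalization adds at least $cN\int\delta|\gamma'|>0$ to the length of $\gamma$. Thus $\gamma$ is not minimal for large $N$. ∎

**Corollary 2.4.** *Assume that $\mathcal F$ is $C^{1,1}$. Let $\mathcal K\subset\Omega\times\Omega$ be a compact set of pairs none of whose minimal paths meets $\partial\Omega$. Then there is a $C^{1,1}$ extension for which all pairs in $\mathcal K$ are unobstructed.*

*Proof.* By compactness there is $\beta>0$ such that $\operatorname{dist}_{\mathcal F}(x,z)+\operatorname{dist}_{\mathcal F}(z,y)\ge\operatorname{dist}_{\mathcal F}(x,y)+\beta$ for $(x,y)\in\mathcal K$ and $z\in\partial\Omega$. Apply Lemma 2.3 to a $C^{1,1}$ extension $\mathcal G^0$. Given a small $\alpha>0$, a mollification $\chi$ of $\max\{1,\chi_0-\alpha/2\}$ at a small enough scale obeys $\chi=1$ on $\overline\Omega$ and $\chi\ge(1-\alpha)\chi_0$. A path from $x$ to $y$ which meets $\partial\Omega$ then has $\chi\mathcal G^0$-length at least $(1-\alpha)(\operatorname{dist}_{\mathcal F}(x,y)+\beta)$. This exceeds $\operatorname{dist}_{\mathcal F}(x,y)$ if $\alpha$ is small. ∎

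### 2.2 Minimal paths

Let $\gamma$ be a minimal path of a $C^{1,1}$ global metric, parametrized so that $|\gamma'|_{M(\gamma)}=1$. Its momentum $p:=M(\gamma)\gamma'+\omega(\gamma)$ obeys
$$H(\gamma,p)=0,\qquad \gamma'=\nabla_pH(\gamma,p),\qquad p'=-\nabla_xH(\gamma,p).\tag{6}$$
The first two relations are algebraic, and the third is the Euler–Lagrange equation. In particular, $p$ and $\gamma'$ are Lipschitz, with constants depending only on the bound $\Gamma$.

**Lemma 2.5** (Regular minimal paths). *Any distinct $z,y\in\overline\Omega$ are joined by an $\mathcal F$-minimal path $\gamma:[0,T]\to\overline\Omega$ such that $|\gamma'|_{M(\gamma)}=1$, $T\le C$, and $\gamma'$ and $p$ are $C$-Lipschitz. For almost every $t$ and all $x\in\overline\Omega$,*
$$\big|H(x,p(t))+\langle p'(t),x-\gamma(t)\rangle\big|\le C|x-\gamma(t)|^j,\tag{7}$$
*where $j=1$. If $(z,y)$ is unobstructed for a $C^{1,1}$ extension, one may take $j=2$, with $C$ depending on this extension.*

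*Proof.* Mollify the coefficients of the metric of Lemma 2.3. The minimal paths from $z$ to $y$ of the mollified metrics are bounded in $C^{1,1}$ by (6). A subsequence converges in $C^1$ to a minimal path of the penalized metric, which lies in $\overline\Omega$. Then (7) with $j=1$ follows from $H(\gamma,p)=0$ and the Lipschitz bounds.

In the unobstructed case, an $\mathcal F$-minimal path is minimal for the extension, so it obeys (6). Then (7) with $j=2$ is Taylor's formula. ∎

The next result is a quantitative form of the semi-concavity of distance functions [5].

**Lemma 2.6** (Semi-concavity). *Let $\mathcal G$ be a global metric of bound $\Gamma$, whose coefficients have $\Lambda^2$-Lipschitz derivatives, where $\Lambda\ge1$. Let $D:=\operatorname{dist}_{\mathcal G}(\cdot,y)$. For each $x\neq y$ there is a zero $p$ of the Hamiltonian of $\mathcal G$ at $x$ such that*
$$D(x-z)\le D(x)+\langle p,z\rangle+C\big(\Lambda+1/D(x)\big)|z|^2\qquad\text{for all }z\in\mathbb R^d,$$
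*where $C$ depends only on $\Gamma$ and $d$.*

*Proof.* Let $\gamma:[0,T]\to\mathbb R^d$ be minimal from $x$ to $y$, parametrized as above, so that $T\ge D(x)/2$. Let $p$ be its initial momentum and $\ell:=\min\{T,1/\Lambda\}$. It suffices to obtain the remainder $C|z|^2/\ell$.

If $|z|\ge c\ell$, this follows from the Lipschitz continuity of $D$ and the boundedness of $p$. Otherwise consider the path $\gamma(t)-(1-t/\ell)_+z$, whose velocity stays away from zero if $c$ is small. By the Euler–Lagrange equation, the first variation of the length is $\langle p,z\rangle$. The Taylor remainder is at most $C\ell(\Lambda^2+\ell^{-1}+\ell^{-2})|z|^2\le C|z|^2/\ell$. ∎

## 3 The numerical scheme

The convergence analysis uses only the following properties of the weights. In particular, it needs no regularity of $\mu_e(x)$ with respect to $x$.

**Definition 3.1** (Admissible weights). Let $K\ge1$ and $\eta\ge0$. A family $(\mu_e)_{e\in\mathbb Z^d\setminus\{0\}}$ is *$(K,\eta)$-admissible* for $M\in S_d^{++}$ and $\theta>0$ if
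$$\mu_e=\mu_{-e}\ge0,\qquad \min_i\mu_{b_i}\ge1/K,\qquad\sum_e\mu_e\exp(|e|/K)\le K,\tag{8}$$
and
$$\Big|\sum_e\mu_e\exp(\theta\langle q,e\rangle)-1\Big|\le\eta\,\theta^2\qquad\text{whenever }|q|_{M^{-1}}=1.\tag{9}$$
The scheme (2) is $(K,\eta)$-admissible if $\mu(x)$ is so for $M(x)$ and $\theta=h/\varepsilon$, at every $x\in\Omega_h$.

**Theorem 3.2** (Positive weights of any order). *Let $\mathcal M\subset S_d^{++}$ be compact. There is $K\ge1$ such that, for all $M\in\mathcal M$, $0<\theta\le1/K$ and integers $k\ge1$, there exist $(K,(K\theta)^{2k})$-admissible weights supported on at most $Kk^{d-1}$ offsets, each of length at most $Kk$.*

The proof occupies §3.1 and §3.2, where all constants depend only on $\mathcal M$.

**Remark 3.3** (A nine-point example). Let $d=2$ and $M=m^2\,\mathrm{Id}$. Set $\tau:=m\theta$, and let $I_l$ be the modified Bessel functions. Assign the weight $I_4(\sqrt2\tau)/Z$ to the four axis offsets and $I_4(\tau)/Z$ to the four diagonal ones, where
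$$Z:=4I_0(\tau)I_4(\sqrt2\tau)+4I_0(\sqrt2\tau)I_4(\tau).$$
As $\theta\to0$, these tend to the classical nine-point weights $1/5$ and $1/20$. By the identity $\exp(\tau\cos\phi)=\sum_{l\in\mathbb Z}I_l(\tau)\cos(l\phi)$, the sum in (9) has angular mean one and no other Fourier mode below the eighth. Hence the weights are admissible with $\eta=\mathcal O(\theta^6)$. When $M(x)$ is isotropic, Theorem 4.1 thus gives the error $\mathcal O((h\ln(1/h))^{6/7})$ with nine points, for $C^{1,1}$ metrics and unobstructed pairs.

### 3.1 An exact mean value formula on the lattice

Write $\|z\|:=|z|_M$ and $\Sigma:=\{q;\ |q|_{M^{-1}}=1\}$, so that $|\langle q,z\rangle|\le\|z\|$ for $q\in\Sigma$. For a measure or a density $\nu$, define on $\Sigma$
$$\widehat\nu(q):=\int\exp(\theta\langle q,z\rangle)\,d\nu(z).$$
If $\nu$ is a function of $\|z\|$, then $\widehat\nu$ is constant, by rotational invariance. We transfer this property to the lattice. The statement is an analogue of the discretization of harmonic functions due to Furstenberg and to Lyons and Sullivan [13]. The proof uses an iteration of a kind familiar in sampling theory [11].

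**Proposition 3.4.** *There is $a>0$ such that, for all $M\in\mathcal M$ and $0<\theta\le a/4$, some measure $\nu$ on $\mathbb Z^d$ obeys*
$$\widehat\nu=1\text{ on }\Sigma,\qquad c\exp(-a\|e\|)\le\nu_e\le C\exp(-a\|e\|)\quad\text{for all }e\in\mathbb Z^d.$$

*Proof.* For $a\in\,]0,1]$ define
$$\rho(z):=a^d\exp(-a\|z\|),\qquad\phi(z):=\alpha a^d(1-a\|z\|)_+,$$
where $\alpha$ is chosen so that $\widehat\phi=1$. By scaling, $\alpha$ and the constant $\widehat\rho$ lie in $[c,C]$, uniformly in $a$ and $\theta\le a/4$.

Let $[z]$ be the lattice point nearest to $z$. For a measurable $f$ with $\sup|f|/\rho<\infty$, let $Qf$ be the image of the measure $f\,dz$ under $z\mapsto[z]$, and let
$$Jf(y):=\int\big(\phi(y-z)-\phi(y-[z])\big)f(z)\,dz.$$
Then $\widehat{Jf}=\widehat f-\widehat{Qf}$ by Fubini's theorem.

The difference in the integrand is at most $Ca^{d+1}$ in absolute value. It vanishes unless $\|y-z\|\le C/a$, and in that case $\rho(z)\le C\rho(y)$. Hence $J$ has norm at most $Ca$ for the norm $\sup|f|/\rho$, with $C$ independent of $a$. Fix $a$ so that this bound is at most $1/3$.

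The function $f:=\sum_{l\ge0}J^l\rho$ then obeys $\rho/2\le f\le3\rho/2$ and $f-Jf=\rho$. Therefore $\widehat{Qf}=\widehat\rho$, and $\nu:=Qf/\widehat\rho$ has the required properties. ∎

### 3.2 Truncation and pruning

Discarding the tail of $\nu$ would create an error which does not vanish with $\theta$. We redistribute the tail instead.

**Lemma 3.5.** *There is a constant $N$ with the following property. For every integer $m\ge1$, some measure $\nu'$ supported on $\{e\in\mathbb Z^d;\ \|e\|\le Nm\}$ has the same moments as $\nu$ up to degree $m$, and obeys $0\le\nu'\le2\nu$ and $\nu'_{b_i}\ge c$ for all $i$.*

*Proof.* Let $\ell_f$, for $f\in I:=\{0,\dots,m\}^d$, be the tensor product Lagrange polynomials. For any $s>0$, each of the $d$ factors of $\ell_f(z)$ is bounded by
$$\frac{(|z|+m)^m}{f_i!\,(m-f_i)!}\le\frac{2^m(|z|+m)^m}{m!}\le(2/s)^m\exp\big(s(|z|+m)\big).$$
Fixing a small $s$ gives $|\ell_f(z)|\le C^m\exp(a\|z\|/2)$.

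Take $N$ so large that $\|f\|\le Nm$ on $I$. Define $\nu'$ by restricting $\nu$ to $\{\|e\|\le Nm\}$, and adding at each $f\in I$ the signed mass
$$\sum_{\|e\|>Nm}\nu_e\,\ell_f(e).$$
The moments up to degree $m$ are preserved, since interpolation reproduces the corresponding polynomials. The added mass is at most $C^m\exp(-aNm/4)$ in absolute value, whereas $\nu_f\ge C^{-m}$ on $I$. It is thus at most $\nu_f/2$ for a large $N$ independent of $m$. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.5 with $m:=2k+1$, and let $P(t):=\sum_{l\le m}t^l/l!$. We reduce the support as in Tchakaloff's theorem [18]. To each offset $e$ associate the pair
$$X_e:=\big(q\in\Sigma\mapsto P(\theta\langle q,e\rangle),\ \exp(a\|e\|/2)\big).$$
These pairs lie in a vector space of dimension at most $Cm^{d-1}$, since the first component is a polynomial of degree at most $m$ restricted to an ellipsoid.

Apply Carathéodory's theorem for cones to the sum $\sum_e\nu'_eX_e$, leaving aside the terms $e=0,b_1,\dots,b_d$. We obtain a measure $\nu''\ge0$, carried by at most $Cm^{d-1}$ points of the support of $\nu'$, which agrees with $\nu'$ at $0,b_1,\dots,b_d$ and obeys $\sum\nu''_eX_e=\sum\nu'_eX_e$.

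Thus $\nu''$ and $\nu$ give the same integral to $P(\theta\langle q,\cdot\rangle)$ for $q\in\Sigma$, and both give an integral at most $C$ to $\exp(a\|\cdot\|/2)$. Since
$$|\exp(\theta t)-P(\theta t)|\le(2\theta/a)^{m+1}\exp(a|t|/2),$$
we get $|\widehat{\nu''}-1|\le C(2\theta/a)^{2k+2}$ on $\Sigma$.

Finally $\sum\nu'_e=\sum\nu_e\le\sum\nu_e\cosh(\theta\langle q,e\rangle)=1$, so that $1-\nu''_0\ge\nu'_{b_1}\ge c$. The weights
$$\mu_e:=\frac{\nu''_e+\nu''_{-e}}{2(1-\nu''_0)},\qquad e\ne0,$$
have all the announced properties, for a large enough $K$. ∎

### 3.3 Logarithmic transformation

If $u=\exp(-\mathbf u/\varepsilon)$ with $\mathbf u$ affine of gradient $p$, then away from the boundary $Wu(x)/u(x)$ is the sum of the *tilted weights*
$$\pi_e=\pi_e(x,p):=w_e(x)\exp(\theta\langle p,e\rangle).$$
Their mass and first moment reproduce the Hamiltonian and its gradient, up to a common factor.

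**Lemma 3.6** (Consistency). *Let the scheme be $(K,\eta)$-admissible, with $\theta$ sufficiently small. Let $x\in\Omega_h$ and $|p-\omega(x)|_{M(x)^{-1}}\le2$. Then $\pi_{\pm b_i}\ge c$ and $\sum_e\pi_e\exp(|e|/(2K))\le K$. Moreover there is $\lambda\in[c,C]$ such that, with $H$ evaluated at $(x,p)$,*
$$\Big|\sum_e\pi_e-1-\theta^2\lambda H\Big|\le\theta^2\eta,\qquad\Big|\sum_e\pi_ee-\theta\lambda\nabla_pH\Big|\le C\theta\big(|H|+\sqrt\eta\big).\tag{10}$$

*Proof.* The first claims follow from (8). Let
$$\Psi(q):=\theta^{-2}\Big(\sum_e\mu_e\exp(\theta\langle q,e\rangle)-1\Big).$$
By (8), $\Psi$ is even and $c\,\mathrm{Id}\preceq\nabla^2\Psi\preceq C\,\mathrm{Id}$ on $\{|q|_{M^{-1}}\le2\}$. By (9), $|\Psi|\le\eta$ on $\Sigma$.

Write $p-\omega=sq_0$ with $q_0\in\Sigma$ and $s\in[0,2]$, so that $H=(s^2-1)/2$. The function $g(t):=\Psi(tq_0)$ obeys $ct\le g'(t)\le Ct$ on $[0,2]$. Cauchy's mean value theorem gives $g(s)-g(1)=\lambda H$, where $\lambda=g'(t)/t$ for some $t>0$ between $s$ and $1$. This proves the first estimate in (10), and shows that $|\lambda-g'(1)|\le C|s-1|$.

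Let $q_1\in\Sigma$ be $M^{-1}$-orthogonal to $q_0$. Apply Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ to $f(\phi):=\Psi(q_0\cos\phi+q_1\sin\phi)$. It gives $|\langle\nabla\Psi(q_0),q_1\rangle|\le C\sqrt\eta$. Hence $\nabla\Psi(q_0)=g'(1)M^{-1}q_0+\mathcal O(\sqrt\eta)$, and
$$\theta^{-1}\sum_e\pi_ee=\nabla\Psi(sq_0)=\lambda M^{-1}(p-\omega)+\mathcal O(|s-1|+\sqrt\eta).$$
We conclude using $|s-1|\le2|H|$. ∎

## 4 Randers distance from a point

The main result of the paper is the following estimate on the inverse matrix of the scheme.

**Theorem 4.1** (Error estimate). *Let $\Omega$ and $\mathcal F$ be as in §1, and let $K\ge1$. There are $c_0,C_0>0$, depending only on these data, such that the following holds for every $(K,\eta)$-admissible scheme with $\max\{\varepsilon,h/\varepsilon,\eta\}\le c_0$. The matrix $L$ is invertible, its inverse has positive entries, and for all $x,y\in\Omega_h$*
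$$|\mathbf d_h^\varepsilon(x,y)-\operatorname{dist}_{\mathcal F}(x,y)|\le C_0\big(\varepsilon\ln(1/h)+\eta+\varepsilon^{2/3}\big).\tag{11}$$
*If $\mathcal F$ has a $C^{1,1}$ extension $\mathcal G$, then, with constants depending also on $\mathcal G$, all unobstructed pairs of grid points obey*
$$|\mathbf d_h^\varepsilon(x,y)-\operatorname{dist}_{\mathcal F}(x,y)|\le C_0\big(\varepsilon\ln(1/h)+\eta\big).\tag{12}$$

By Corollary 2.4, estimate (12) holds for a $C^{1,1}$ metric uniformly on every compact set of pairs whose minimal paths avoid the boundary. Combining Theorems 3.2 and 4.1 gives (4) and the following rates.

**Corollary 4.2** (Convergence rates). *Use the weights of Theorem 3.2 with $\mathcal M=M(\overline\Omega)$, and let $h$ be sufficiently small.*

*(i) Fix $k\ge1$, and define $\varepsilon$ by $\varepsilon\ln(1/h)=(h\ln(1/h))^{2k/(2k+1)}$. The stencils are bounded independently of $h$. For a $C^{1,1}$ metric, the error on unobstructed pairs is $\mathcal O_k\big((h\ln(1/h))^{2k/(2k+1)}\big)$.*

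*(ii) Let $k=\lceil\ln(1/h)\rceil$ and $\varepsilon=C_*h$, where $C_*$ is a sufficiently large constant. The stencils have radius $\mathcal O(\ln(1/h))$ and $\mathcal O(\ln^{d-1}(1/h))$ points. The error is $\mathcal O(h^{2/3})$ on all pairs. For a $C^{1,1}$ metric, it is $\mathcal O(h\ln(1/h))$ on unobstructed pairs.*

*Proof.* In case (i), $\theta^{2k}=\varepsilon\ln(1/h)$. In case (ii), $\eta\le4^{-k}\le h$ as soon as $C_*\ge2K$. ∎

We prove Theorem 4.1 by means of a super-solution and a sub-solution. In the rest of this section, the scheme is $(K,\eta)$-admissible and $\varepsilon,\theta,\eta$ are sufficiently small.

### 4.1 A super-solution built from the target point

The distance from the source is semi-concave, which is the wrong sign for a super-solution. We use the opposite of the distance to the target.

**Proposition 4.3.** *Let $\mathcal G$, $\Gamma$, $\Lambda$ be as in Lemma 2.6, and assume that the coefficients of $\mathcal G$ and $\mathcal F$ differ by at most $\delta$ on $\Omega$. If $\beta:=\eta+\delta+\varepsilon\Lambda$ is sufficiently small, then $L$ has a non-negative inverse and*
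$$\mathbf d_h^\varepsilon(x,y)\ge\operatorname{dist}_{\mathcal G}(x,y)-C\big(\beta+\varepsilon\ln(1/h)\big)\qquad\text{for all }x,y\in\Omega_h.$$
*The constants and smallness thresholds depend on $\mathcal G$ only through $\Gamma$.*

*Proof.* Fix $y\in\Omega_h$ and let $D:=\operatorname{dist}_{\mathcal G}(\cdot,y)$. Let $N\ge1$ be a constant to be chosen, and assume $N\beta\le1$. Until $N$ is fixed, $c$ and $C$ do not depend on it. Define
$$f(s):=(1-N\beta)\Big(s-N\varepsilon\ln\Big(1+\frac s{N\varepsilon}\Big)\Big),\qquad\varphi:=f\circ D.$$
Then $f'(s)=(1-N\beta)s/(s+N\varepsilon)\in[0,1]$, and $|f'(s')-f'(s)|\le|s'-s|/(s+N\varepsilon)$ for all $s,s'\ge0$.

Let $x\in\Omega_h$, $t:=f'(D(x))$ and $\kappa:=\Lambda+1/(D(x)+N\varepsilon)$. These bounds, Lemma 2.6 and the Lipschitz continuity of $D$ give
$$\varphi(x-z)-\varphi(x)-\langle tp,z\rangle\le C\min\{\kappa|z|^2,|z|\}.\tag{13}$$
This also holds at $x=y$, where $t=0$ and $p$ is any zero of the Hamiltonian of $\mathcal G$. Moreover
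$$1-t\ge\max\Big\{N\beta,\frac{N\varepsilon}{D(x)+N\varepsilon}\Big\}\ge\frac N2(\eta+\delta+\varepsilon\kappa).\tag{14}$$
With the coefficients of $\mathcal F$ at $x$, one has
$$|tp-\omega|_{M^{-1}}\le t|p-\omega|_{M^{-1}}+(1-t)|\omega|_{M^{-1}}\le1+C\delta-c(1-t).$$
By (14), it follows that $H(x,tp)\le-c(1-t)$ when $N$ is large.

Let $v:=\exp(\varphi/\varepsilon)$ on $\Omega_h$, and $\pi_e:=\pi_e(x,tp)$. We use (13), the inequality $\exp s\le1+s_+\exp(s_+)$, and Lemma 3.6:
$$\frac{Wv(x)}{v(x)}\le\sum_e\pi_e\big(1+C\theta^2\varepsilon\kappa|e|^2\exp(C\theta|e|)\big)\le1+\theta^2\big(\eta+C\varepsilon\kappa-c(1-t)\big).$$
By (14) we may fix $N$ so that the right-hand side is at most $1-\theta^2\varepsilon\le1-h^2$.

Thus $Wv\le(1-h^2)v$ with $v>0$. Consequently the series $L^{-1}=\sum_{l\ge0}W^l$ converges, is non-negative, and obeys $L^{-1}v\le h^{-2}v$. Evaluating at $y$, where $v(y)=1$, gives $G(x,y)v(x)\le h^{-2}$. In other words $\mathbf d_h^\varepsilon(x,y)\ge f(D(x))-2\varepsilon\ln(1/h)$. The result follows since $D\le C$ on $\Omega$ and $h\le\varepsilon$. ∎

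### 4.2 A sub-solution carried by a minimal path

For the converse bound we move a bump function along a minimal path, in the manner of the barriers used for parabolic Harnack inequalities [12]. The bump is multiplied by the exponential associated with the momentum of the path. Its radius shrinks to the grid scale at both ends.

**Proposition 4.4.** *Assume that $L$ has a non-negative inverse. Then $G>0$. For all $x,y\in\Omega_h$ and $z\in\overline\Omega$ with $|x-z|\le4\sqrt d\,h$,*
$$\mathbf d_h^\varepsilon(x,y)\le\operatorname{dist}_{\mathcal F}(z,y)+C\big(\varepsilon\ln(1/h)+\eta+\varepsilon^{2j/(2+j)}\big),$$
*where $j\in\{1,2\}$ is given by Lemma 2.5 for the pair $(z,y)$, and $j=2$ if $z=y$.*

*Proof.* The function $u:=G(x,\cdot)\ge0$ obeys $u\ge Wu$ and $u(x)\ge1$. Since $w_{\pm b_i}\ge c$, Lemma 2.2 shows that $u>0$, and that
$$u(x')\ge c\,u(x'')\qquad\text{for }x',x''\in\Omega_h\text{ with }|x'-x''|\le12\sqrt d\,h.\tag{15}$$
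This settles the case $z=y$. Otherwise let $\gamma,p$ be given by Lemma 2.5.

*The barrier.* Set $r_0:=2\sqrt d\,h$ and $\bar r:=\varepsilon^{2/(2+j)}\ge r_0$. Define on $[0,T]$
$$r(t):=\min\Big\{\bar r,\sqrt{r_0^2+\varepsilon t},\sqrt{r_0^2+\varepsilon(T-t)}\Big\},\qquad\zeta:=\frac\varepsilon r,\qquad B:=\eta+r^j+\zeta^2,$$
and $\tilde\gamma:=\gamma+r\,n(\gamma)$. Since $|r'|\le\zeta$ and $r\le1$,
$$r+\sqrt\eta+\zeta+|r'|+|\tilde\gamma'-\gamma'|\le C\sqrt B.\tag{16}$$
Let $A(t):=\int_0^t(\mathcal F_\gamma(\gamma')+NB)$, where the constant $N$ is chosen below. For $x'\in h\mathbb Z^d$ define
$$\xi:=\frac{x'-\tilde\gamma(t)}{r(t)},\qquad s:=1-|\xi|^2,\qquad Z:=\exp\Big(-\frac{A(t)+\langle p(t),x'-\gamma(t)\rangle}\varepsilon\Big),$$
and $V(t,x'):=Z\,s_+^2$. By Lemma 2.2, $V(t,\cdot)$ vanishes outside $\Omega$.

*The differential inequality.* We claim that, for almost every $t$ and each grid point $x'$ with $V(t,x')>0$, there is $\lambda>0$ such that
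$$\lambda\,\varepsilon\theta^2\,\partial_tV\le WV-V\qquad\text{at }(t,x').\tag{17}$$
At such a point $|x'-\gamma|\le4r$. Hence $|H(x',p)|\le Cr$ and $|\nabla_pH(x',p)-\gamma'|\le Cr$. Let $\pi_e$ and $\lambda$ be given by Lemma 3.6 at $(x',p)$. As $h/r=\theta\zeta$,
$$WV=Z\sum_e\pi_e(s+\tau_e)_+^2,\qquad\text{where }\tau_e:=2\theta\zeta\langle\xi,e\rangle-\theta^2\zeta^2|e|^2.$$
We use the inequality $(s+\tau)_+^2\ge s^2+2s\tau+\tau_+^2$, valid for $s\ge0$. The contributions of the first two terms are estimated by Lemma 3.6. For the third one,
$$\sum_e\pi_e(\tau_e)_+^2\ge\theta^2\zeta^2(c-Cs).$$
Indeed, if $|\xi|\ge1/2$, then some $e\in\{\pm b_i\}$ has $\tau_e\ge\theta\zeta/(2\sqrt d)$, because $\theta\zeta\le1/(2\sqrt d)$. If $|\xi|<1/2$, then $s\ge3/4$, and the right-hand side is negative for a suitable $C$. Using (16), we obtain
$$\frac{WV-V}{\theta^2Z}\ge\big(\lambda H(x',p)-\eta\big)s^2+4\lambda s\zeta\langle\xi,\gamma'\rangle-Cs\zeta\sqrt B+c\zeta^2.$$
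On the other hand, since $\langle p,\gamma'\rangle=\mathcal F_\gamma(\gamma')$,
$$\frac{\varepsilon\,\partial_tV}Z=-\big(NB+\langle p',x'-\gamma\rangle\big)s^2+4s\zeta\langle\xi,\tilde\gamma'+r'\xi\rangle.$$
Subtract $\lambda$ times the second expression from the first. By (7) and (16), the difference is at least
$$(cN-C)Bs^2-Cs\zeta\sqrt B+c\zeta^2.$$
This quadratic form in $(s\sqrt B,\zeta)$ is non-negative for a large constant $N$, which proves (17).

*Comparison.* Let $m(t):=\max_{\Omega_h}V(t,\cdot)/u$. This function is Lipschitz. It is positive, because some grid point has $|\xi|\le1/4$. For almost every $t$, one has $m'=\partial_tV/u$ at a maximizing point. At that point $WV\le m\,Wu\le mu=V$, so $m'\le0$ by (17). Hence $m(T)\le m(0)$.

At $t=0$ one has $r=r_0$. Thus $V\le C$, and $V$ is supported within $12\sqrt d\,h$ of $x$, so that $m(0)\le C$ by (15). At $t=T$, a grid point with $|\xi|\le1/4$ lies within $8\sqrt d\,h$ of $y$, and there $V\ge c\exp(-A(T)/\varepsilon)$. By (15) again, $u(y)\ge c\exp(-A(T)/\varepsilon)$.

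It remains to note that $A(T)=\operatorname{dist}_{\mathcal F}(z,y)+N\int_0^TB$, and that
$$\int_0^TB\le T\Big(\eta+\bar r^{\,j}+\frac{\varepsilon^2}{\bar r^2}\Big)+2\varepsilon\ln\Big(1+\frac{\varepsilon T}{r_0^2}\Big)\le C\big(\eta+\varepsilon^{2j/(2+j)}+\varepsilon\ln(1/h)\big).\qquad∎$$

*Proof of Theorem 4.1.* Mollify the coefficients of the metric of Lemma 2.3 at the scale $\varepsilon^{2/3}$. The resulting global metric has a bound independent of $\varepsilon$, and its distance is at least $\operatorname{dist}_{\mathcal F}-C\varepsilon^{2/3}$ on $\overline\Omega\times\overline\Omega$. Proposition 4.3 applies to it with $\delta=C\varepsilon^{2/3}$ and $\Lambda=C\varepsilon^{-1/3}$. This gives the invertibility of $L$ and the lower bound on $\mathbf d_h^\varepsilon$ in (11). For (12), apply Proposition 4.3 to $\mathcal G$ itself, with $\delta=0$ and $\Lambda$ constant. The positivity of $G$ and both upper bounds follow from Proposition 4.4 with $z=x$. ∎

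## 5 Optimality of the stencil radius

In this section the metric is Euclidean, and $\Omega$ contains the closed unit ball $\mathbb B$. We set $\mathbb B_h:=\mathbb B\cap h\mathbb Z^d$. We consider an arbitrary translation invariant linear monotone scheme of radius $R$, with null values outside $\Omega_h$:
$$L=\alpha(\mathrm{Id}-W),\qquad Wu(x)=\sum_{0<|e|\le R}w_e\,u(x-he),\qquad\alpha>0,\quad w_e\ge0.\tag{18}$$
We assume that $L$ has an inverse with positive entries, so that (3) makes sense. The weights need not be symmetric, and $\alpha$, $w_e$, $R$ and $\varepsilon>0$ may depend on $h$ in any way.

**Theorem 5.1** (Lower bound). *There are $c,h_0>0$, depending only on $d\ge2$, with the following property. Let $h\le h_0$ and $h\le E\le\sqrt h$. If a scheme (18) obeys*
$$\big|\mathbf d_h^\varepsilon(x,y)-|x-y|\big|\le E\qquad\text{for all }x,y\in\mathbb B_h,\tag{19}$$
*then $R\ge c\,R_*(h,E)$, where $R_*$ is defined in (5).*

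Within this class, a fixed radius $R$ therefore cannot give an order above $1-c/R$, and the error $\mathcal O(h\ln(1/h))$ requires a radius of order at least $\ln(1/h)$.

The bound is attained whenever $Y:=E/(h\ln(1/h))$ exceeds a large enough constant. Indeed, all pairs in $\mathbb B$ are unobstructed. Take $\varepsilon=c_1E/\ln(1/h)$ with a small constant $c_1$, and $k=\lceil R_*\rceil$ in Theorem 3.2. Then $(K\theta)^2\le1/(2+Y)$, so $\eta\le h$, and (12) gives (19) with a radius at most $CR_*$.

We now prove Theorem 5.1. We assume (19), that $h$ is small, and that $R\le\ln(1/h)$, since otherwise the conclusion is immediate. Note that $R\ge1$ because $G>0$. All constants depend only on $d$.

### 5.1 Size of the relaxation parameter

We use the classical *domination principle*: if $v\ge0$ on a set $S\subset\Omega_h$ and $Lv\ge0$ on $\Omega_h\setminus S$, then $v\ge0$. To check it, let $v_0:=L^{-1}\mathbb 1>0$, and suppose that $t:=\min v/v_0<0$. At a minimizer, which lies outside $S$, the non-negative function $v-tv_0$ vanishes. Hence $0\ge L(v-tv_0)=Lv-t>0$ there, a contradiction.

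**Lemma 5.2.** *One has $\varepsilon\le CE$.*

*Proof.* Choose a multiple $\rho$ of $h$ in $[100E,101E]$, and suppose that $t:=\rho/\varepsilon\le1/4$. Let $x_0,\dots,x_3\in\mathbb B_h$ be the consecutive corners of a square of side $\rho$. Set $g_1:=\exp(-t)$, $g_2:=\exp(-\sqrt2\,t)$, and
$$v:=\exp(2E/\varepsilon)\,\frac{1+g_2}{g_1}\,G(x_0,\cdot)-G(x_1,\cdot)-G(x_3,\cdot).$$
By (19), $v\ge0$ at $x_1$ and $x_3$, and $Lv\ge0$ elsewhere. Hence $v(x_2)\ge0$, which by (19) implies $\exp(4E/\varepsilon)\,g_2(1+g_2)\ge2g_1^2$. Since $1+g_2\le2\exp(-t/\sqrt2+t^2/4)$, we obtain
$$4E/\varepsilon\ge(3/\sqrt2-2)t-t^2/4\ge t/20.$$
This means $\rho\le80E$, a contradiction. Thus $\varepsilon<4\rho$. ∎

Introduce the convex function
$$\Phi(p):=\sum_ew_e\exp(\theta\langle p,e\rangle),$$
and the normalized solution $U:=G(0,\cdot)/G(0,0)$. Since $\alpha G(0,0)\ge1$,
$$WU\le U\le WU+\mathbb 1_{\{0\}}\text{ on }\Omega_h,\qquad\big|\varepsilon\ln U(y)+|y|\big|\le2E\text{ on }\mathbb B_h.\tag{20}$$

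**Lemma 5.3.** *Let $\delta:=C_1(E+\varepsilon\ln(1/h))$, with $C_1\ge1$ a sufficiently large constant. Then $\Phi(p)<1$ if $|p|\le1-\delta$, and $\Phi(p)>1$ if $|p|\ge1+\delta$.*

*Proof.* If $\Phi(p)\le1$, the domination principle with $S=\{0\}$ gives $U(y)\le\exp(-\langle p,y\rangle/\varepsilon)$. Thus $\langle p,y\rangle\le1+2E$ on $\mathbb B_h$, whence $|p|(1-\sqrt d\,h)\le1+2E$. This proves the second claim.

Assume now that $\Phi(p)\ge1$ and $|p|\le1$. Let $\pi_e:=w_e\exp(\theta\langle p,e\rangle)$ and $Z(y):=U(y)\exp(\langle p,y\rangle/\varepsilon)$, so that $Z(y)\ge\sum_e\pi_eZ(y-he)$ on $\Omega_h$. Let $b$ be a unit vector of which $\sum\pi_ee$ is a non-negative multiple, and let $\psi(y):=|y+b|^2$. Expanding the square gives
$$\sum_e\pi_e\psi(y+he)\ge\psi(y)+h^2\qquad\text{on }\mathbb B.$$
Multiply the inequality for $Z$ by $\psi$ and sum over $\mathbb B_h$. Since $Rh\le1/2$,
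$$\sum_{|y|\le1}\psi Z\ge\sum_{|y|\le1/2}(\psi+h^2)Z.$$
Using $Z(0)=1$ and (20), we deduce
$$h^2\le4\sum_{1/2<|y|\le1}Z(y)\le Ch^{-d}\exp\Big(\frac{2E-(1-|p|)/2}\varepsilon\Big).$$
Hence $1-|p|\le4E+C\varepsilon\ln(1/h)$, which proves the first claim. ∎

By Lemma 5.2, $\delta\le C\sqrt h\ln(1/h)$. For $s\ge0$ define
$$m(s):=\frac1{2d}\sum_{i=1}^d\big(\Phi(\sqrt s\,b_i)+\Phi(-\sqrt s\,b_i)\big).$$
This is a power series in $s$ with non-negative coefficients, hence it is convex. Moreover $m(s)\ge\Phi(0)(1+\theta^2s/(2d))$. As $m(1/4)<1$,
$$1-\Phi(0)\ge\frac{\theta^2}{8d+\theta^2}.\tag{21}$$

**Lemma 5.4.** *One has $\varepsilon\ln(1/h)\le CE$ and $\theta\le CR^3$.*

*Proof.* Let $p:=(1-2\delta)b_1$. By convexity of $\Phi$ between $0$ and $(1-\delta)b_1$, by (21), and since $\max\{h,\varepsilon\}\le\delta$,
$$1-\Phi(p)\ge\delta(1-\Phi(0))\ge ch^2/\delta.$$
By (20), the sum $X:=\sum_{y\in\Omega_h}U(y)\exp(\langle p,y\rangle/\varepsilon)$ obeys $X\le1+\Phi(p)X$. Hence $X\le C\delta/h^2$.

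Let $\ell:=1/(30C_1)$. Consider the grid points $y=y_1b_1+y_2b_2$ with $\ell/2\le y_1\le\ell$ and $|y_2|\le\ell\sqrt\delta$. There are at least $c\sqrt\delta/h^2$ of them, and they obey $|y|-\langle p,y\rangle\le3\ell\delta$. Comparing their contribution with the upper bound on $X$ gives
$$\exp\big((2E+3\ell\delta)/\varepsilon\big)\ge c\,\delta^{-1/2}\ge h^{-1/5}.$$
Since $3\ell\delta=(E+\varepsilon\ln(1/h))/10$, the first claim follows.

Lemma 5.3 implies $w_e\le\exp(-\theta(1-\delta)|e|)$. The angle between an offset and $b_1$ is either zero or at least $1/R$. A unit vector $q$ at an angle $1/(2R)$ from $b_1$ thus obeys $\langle q,e\rangle\le(1-c/R^2)|e|$ for every offset. As $\delta R^2$ is small,
$$1<\Phi((1+\delta)q)\le(3R)^d\exp(-c\theta/R^2),$$
which gives the second claim. ∎

### 5.2 Aliasing

The function $\Phi$ is close to one on the unit circle. Because the offsets are integers, it is also periodic in the imaginary directions, and this keeps it away from one at a point of the complexified circle. The two facts are compatible only if $R$ is large.

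*Proof of Theorem 5.1.* Let $s_0:=1+(2\pi/\theta)^2$ and $s_1:=(1+\delta)^2$. By Lemma 5.4, $\delta\theta^2$ is small, so $s_0-s_1\ge\theta^{-2}$. Using the convexity of $m$, the inequality $m(s_1)>1$, and (21), we get
$$m(s_0)-1\ge\frac{s_0-s_1}{s_1}\,(1-\Phi(0))\ge\frac c{1+\theta^2}\ge cR^{-6}.$$
After permuting and reflecting the coordinates, we may thus assume that $\Phi(\sqrt{s_0}\,b_1)-1\ge cR^{-6}$.

Consider the entire, $2\pi$-periodic function
$$f(z):=\Phi(b_1\cos z+b_2\sin z)-1.$$
Define $0<t_0<t_1$ by $\theta\sinh t_0=2\pi$ and $\theta\sinh t_1=4\pi$. Since $\theta\sin(\mathrm it_0)=2\pi\mathrm i$ and the offsets are integers,
$$f(\mathrm it_0)=\Phi(\sqrt{s_0}\,b_1)-1\ge cR^{-6}.$$
On $\mathbb R^d$, the function $\ln\Phi$ is $\theta R$-Lipschitz. By Lemma 5.3, it has a zero within $\delta$ of each unit vector. Hence, on the real axis,
$$|f|\le\exp(\theta R\delta)-1\le h^{1/3}.$$
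On the line $\operatorname{Im}z=t_1$, the real part of the argument of $\Phi$ has norm $\cosh t_1\le1+4\pi/\theta$. The weights being non-negative, $|\Phi(p)|\le\Phi(\operatorname{Re}p)$, and so $|f|\le\exp(CR)$ on this line.

Hadamard's three lines theorem now yields
$$cR^{-6}\le h^{\lambda/3}\exp(CR),\qquad\text{where }\lambda:=1-t_0/t_1.$$
Therefore $R\ge c\lambda\ln(1/h)$. With $\tau:=2\pi/\theta$, one has $t_1-t_0\ge\tau/\sqrt{1+4\tau^2}$ and $t_1\le\ln(1+4\tau)$, so that $\lambda\ge c/\ln(2+1/\theta)$. Finally $1/\theta\le CE/(h\ln(1/h))$ by Lemma 5.4, and the result follows. ∎

## 6 Application to boundary distances and regularized optimal transport

We return to the assumptions of Theorem 4.1. We denote by $\mathcal E_1$ and $\mathcal E_2$ the right-hand sides of (11) and (12).

### 6.1 Distance from the boundary or from a set

Let $S\subset\overline\Omega$ be compact and non-empty, and let $g\in C^0(S)$ have modulus of continuity $\varpi$. We approximate
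$$\mathbf u(y):=\min_{z\in S}\ g(z)+\operatorname{dist}_{\mathcal F}(z,y).\tag{22}$$
The case $S=\partial\Omega$ is the problem of [3, Theorem 3.18]. Let $\Pi x$ be a point of $S$ nearest to $x$, and let $S_h:=\{x\in\Omega_h;\ |x-\Pi x|\le4\sqrt d\,h\}$. Let $u$ solve
$$Lu=\mathbb 1_{S_h}\exp(-g\circ\Pi/\varepsilon).$$

**Corollary 6.1.** *For all $y\in\Omega_h$ one has*
$$|{-\varepsilon\ln u(y)}-\mathbf u(y)|\le C\mathcal E_1+\varpi(8\sqrt d\,h).$$
*One may replace $\mathcal E_1$ with $\mathcal E_2$ at each $y$ where the value (22) is unchanged when $\mathcal F$ is replaced with its $C^{1,1}$ extension $\mathcal G$. This condition holds everywhere if $S=\partial\Omega$ and $g=0$.*

*Proof.* One has
$$u(y)=\sum_{x\in S_h}\exp\big(-[g(\Pi x)+\mathbf d_h^\varepsilon(x,y)]/\varepsilon\big),$$
a sum of at most $Ch^{-d}$ terms. Thus $-\varepsilon\ln u(y)$ is within $C\varepsilon\ln(1/h)$ of the smallest bracket. The lower bound follows from (11), or from Proposition 4.3 applied to $\mathcal G$.

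For the upper bound, let $z$ be optimal in (22), and let $x\in\Omega_h$ be within $4\sqrt d\,h$ of $z$. Then $x\in S_h$ and $|\Pi x-z|\le8\sqrt d\,h$, and we apply Proposition 4.4. Under the additional assumption,
$$g(z)+\operatorname{dist}_{\mathcal F}(z,y)=\mathbf u(y)\le g(z)+\operatorname{dist}_{\mathcal G}(z,y),$$
so $(z,y)$ is unobstructed. For the last claim, note that a path from $\partial\Omega$ to $y$ lies in $\overline\Omega$ after its last contact with the boundary. ∎

For a $C^{1,1}$ metric, the scheme of Corollary 4.2(ii) therefore computes the distance from the boundary with error $\mathcal O(h\ln(1/h))$ on the whole grid.

### 6.2 Regularized optimal transport

Fix two probability measures on $\Omega_h$, and let $P$ range over their couplings. Define
$$\mathcal W:=\min_P\sum_{x,y}P_{xy}\operatorname{dist}_{\mathcal F}(x,y),\qquad\mathcal W_h^\varepsilon:=\min_P\ \varepsilon\sum_{x,y}P_{xy}\ln\frac{P_{xy}}{G(x,y)}.$$
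The second problem is solved by Sinkhorn's algorithm with the kernel $G$, as in [9, 17] and [3, §5]. Each iteration requires one linear solve with $L$ and one with $L^\top$.

**Corollary 6.2.** *One has $|\mathcal W_h^\varepsilon-\mathcal W|\le C\mathcal E_1$. If the metric is $C^{1,1}$ and all pairs in the product of the two supports are unobstructed, then $|\mathcal W_h^\varepsilon-\mathcal W|\le C\mathcal E_2$.*

*Proof.* The second objective equals $\sum P_{xy}\mathbf d_h^\varepsilon(x,y)+\varepsilon\sum P_{xy}\ln P_{xy}$, and $-2\ln\#\Omega_h\le\sum P_{xy}\ln P_{xy}\le0$. Apply Theorem 4.1. ∎

## 7 Conclusions

The order $2/3$ is not a limitation of linear monotone schemes for Randers distances. For $C^{1,1}$ metrics and unobstructed pairs, bounded stencils reach every order below one, and stencils of logarithmic radius reach the error $\mathcal O(h\ln(1/h))$. An accuracy $E$ then requires a matrix with $\mathcal O(E^{-d}\ln^{2d-1}(1/E))$ non-zero entries, whereas a scheme of order $2/3$ needs about $E^{-3d/2}$. For the Euclidean metric, these radii cannot be reduced by more than a constant factor among translation invariant linear monotone schemes.

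Our estimates concern the exact solution of the linear system, and we have not optimized the constants. Since the entries of $L^{-1}$ can be as small as $\exp(-C/\varepsilon)$, an implementation on fine grids needs an extended exponent range. We do not know whether the count $\mathcal O(k^{d-1})$ of stencil points is optimal, nor whether weights oscillating at the grid scale can escape Theorem 5.1.
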